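# Mansour's Conjecture Holds for Smoothed DNF Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Mansour's conjecture asserts that a DNF formula with $t$ terms can be approximated to mean squared error $\epsilon$ using $t^{O(\log 1/\epsilon)}$ Fourier coefficients. Klivans, Lee and Wan proved this for formulas whose variables and signs are all drawn uniformly at random.

We prove it for small random perturbations of *arbitrary* formulas. Fix $\epsilon$, take any $t$-term DNF formula, and negate a geometrically distributed number of random literals in each term, $O(\log\log t)$ on average. With high probability the result obeys the conjectured bound. We prove similar results when every literal is negated independently with a small probability.

We also obtain the conjecture for all $\epsilon$ at once when an adversary chooses the variables of every term and $\log t/\log\log t$ of its signs, and the other signs are random. For fully random formulas we lower the exponent to $O(\log(1/\epsilon)/\log\log(1/\epsilon))$. The worst-case conjecture remains open.

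## 1 Introduction

Consider a function $f:\{0,1\}^n\to\{0,1\}$ given as an OR of $t$ conjunctions of literals. How many parities must a real polynomial $p$ use in order to achieve

$$\mathbf E_x[(p(x)-f(x))^2]\le\epsilon$$

under the uniform distribution?

Linial, Mansour and Nisan [LMN93] showed that polylogarithmic degree is enough. Mansour [Man95] bounded the number of parities by $t^{O(\log\log t)}$ for fixed $\epsilon$, and conjectured [Man94] that the truth is $t^{O(\log 1/\epsilon)}$. The conjecture gained further attention when Gopalan, Kalai and Klivans [GKK08] showed that such approximations yield agnostic learning algorithms. For general formulas, the factor $\log\log t$ has not been improved.

Klivans, Lee and Wan [KLW10] established the conjecture on average. In their model $t$ is polynomial in $n$, and the $t$ terms are independent uniformly random conjunctions of length $\log t$. Such terms are nearly disjoint, and their proof depends on this. A worst-case formula can have heavily overlapping terms, and a typical input can satisfy a great many of them. We show that both features can be tolerated if a few signs in each term are random.

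### 1.1 Our Results

Write $\|p\|_1$ for the sum of the absolute values of the Fourier coefficients of $p$, and put

$$\mathsf N_\epsilon(f):=\min\{\|p\|_1:\ \mathbf E_x[(p-f)^2]\le\epsilon\}.$$

Mansour's conjecture is equivalent to the bound $\mathsf N_\epsilon(f)\le t^{O(\log1/\epsilon)}$ (see Section 2.1). Logarithms are to base 2. Implied constants are absolute, and no relation between $n$ and $t$ is assumed.

The *$m$-flip perturbation* of a formula treats each term independently, by repeating the following step: stop with probability $1/(m+1)$, and otherwise negate a uniformly random literal of the term. The expected number of negations per term is $m$. Our main theorem makes no assumption about the starting formula.

**Theorem 1.** *Let $F$ be any DNF formula with $t$ terms, let $\frac{\log\log t}{\log t}\le\epsilon\le\frac12$, and let $m\ge256/\epsilon$. With probability at least $1-t^{-\log t}$, the $m$-flip perturbation $f$ of $F$ satisfies*

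$$\mathsf N_\epsilon(f)\le t^{\,O\left(\log\frac1\epsilon+\frac{\log\log t}{\epsilon m}\right)}.$$

*In particular, $m=O(\log\log t/\epsilon)$ suffices for $\mathsf N_\epsilon(f)\le t^{O(\log1/\epsilon)}$.*

For fixed $\epsilon$, any $m\to\infty$ already beats Mansour's general bound. Reaching the conjectured bound with $m=o(\log\log t)$ would improve his bound for *every* formula with $t$ terms of length $\log t$ (Proposition 15).

Next we treat the usual smoothed model. The *$\sigma$-smoothing* of a formula negates each occurrence of a literal independently with probability $\sigma\in(0,1/2]$.

**Theorem 2.** *Let $F$ be any DNF formula with $t$ terms, of lengths $k_1,\dots,k_t$. Put $\lambda=\sum_j2^{-k_j}$, and let $\frac{\log\log t}{\log t}\le\epsilon\le\frac12$. Call $\sigma\in(0,1/2]$ good if the $\sigma$-smoothing $f$ of $F$ satisfies $\mathsf N_\epsilon(f)\le t^{C\log(1/\epsilon)}$ with probability at least $1-t^{-\log t}$. For a suitable absolute constant $C$:*

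*(a) every $\sigma\ge\dfrac{\ln(e+\lambda)\,(\log\log t)^2}{\epsilon^2\log t}$ is good;*

*(b) whatever the value of $\lambda$, the rates that are not good have Lebesgue measure at most $\dfrac{2\log\log t}{\epsilon\log t}$.*

With $t$ terms of length $\log t$, as in [KLW10], we have $\lambda=1$. For fixed $\epsilon$, part (a) then asks for only $O((\log\log t)^2)$ negations per term.

With more random signs we can handle every error parameter. Call a formula *$\ell$-semirandom* if an adversary chooses the variables of every term and the signs of at most $\ell$ literals in each term, after which the remaining signs are drawn uniformly and independently.

**Theorem 3.** *Let $f$ be an $\ell$-semirandom DNF formula with $t$ terms, where $\ell=\lfloor\log t/\log\log t\rfloor$. With probability $1-O(2^{-\ell/4})$, we have $\mathsf N_\epsilon(f)\le t^{O(\log1/\epsilon)}$ for all $\epsilon\in(0,1/2]$ simultaneously.*

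Finally, in a model that contains that of [KLW10], we go below the conjectured exponent.

**Theorem 4.** *Let $f$ be a $0$-semirandom DNF formula with $t$ terms, each of length at least $\log t$, and let $0<\epsilon\le1/4$. With probability at least $1-\min\{\epsilon,\,2e^{-\epsilon\sqrt t/300}\}$,*

$$\mathsf N_\epsilon(f)\le t^{O(\log(1/\epsilon)/\log\log(1/\epsilon))}.$$

Theorem 4 applies to uniformly random formulas by conditioning on the variables of each term. It improves the exponent $O(\log1/\epsilon)$ of [KLW10, Theorem 1]. For $\epsilon\ge t^{-1/4}$ it also improves their failure probability $n^{-\Omega(\log t)}$.

### 1.2 Related Work

The closest earlier result is the theorem of [KLW10] on random formulas. That paper also treats formulas of constant *read*, where the read $k$ is the largest number of terms containing one variable. Most later progress concerns this parameter. Lecomte and Tan [LT21] obtained $t^{O(\log\log k)}$ coefficients for fixed $\epsilon$. In 2026, Wu and Peng, and Gajulapalli and Saraogi, obtained polynomial bounds for $k\le t^{O(1/\log\log t)}$; see the account in [Ghe27, Section 1.4]. Kelman et al. [KKL+20] give a polynomial bound for fixed $\epsilon$ when the total influence is $O(\log t/\log\log t)$. The formulas in our theorems can have read $t$ and total influence $\Theta(\log t)$, so none of these results covers them.

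There are read-once formulas that need $t^{\Omega(\log1/\epsilon)}$ parities [Ghe27, Appendix B]. Negating literals in a read-once formula does not change the magnitudes of its Fourier coefficients. Hence the exponent $\log(1/\epsilon)$ in Theorems 1–3 cannot be lowered. Gheorghiu [Ghe27] also shows, without using sparse approximation, that all DNF formulas are agnostically learnable with queries in polynomial time for fixed $\epsilon$. We therefore draw no learning corollaries.

Smoothed analysis is due to Spielman and Teng [ST04]. Perturbing the signs of a worst-case formula is the model of Feige [Fei07], who used it for refutation; see also [GKM22]. Kalai, Samorodnitsky and Teng [KST09] study DNF formulas under a perturbed input distribution. Our inputs remain uniform.

### 1.3 Our Approach

Klivans, Lee and Wan apply a univariate polynomial to the number of satisfied terms. We keep their idea of using a polynomial of degree $O(\log1/\epsilon)$ in the terms. Their polynomial is very large on inputs that satisfy many terms, however, and in our setting such inputs may be common. We let the coefficients depend on the input in order to damp this growth.

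**A Basic Example.** Suppose that $f$ has $t$ terms $T_j$ of length $\log t$ with uniformly random signs. For each fixed $x$, the values $T_j(x)$ are independent bits of mean $1/t$, however the terms overlap. In the expansion

$$1-f=\sum_{J\subseteq[t]}(1-1/t)^{t-|J|}\prod_{j\in J}(1/t-T_j),$$

the summands are therefore orthogonal *with respect to the choice of the formula*. Discarding those with $|J|>r$ costs at most $1/r!$ in expected squared error. This is the Hoeffding decomposition [Hoe48].

**General independent terms.** Let $\Lambda(x)$ be the expected number of terms that $x$ satisfies. As in the classical Poisson approximation, the coefficients above can be replaced by $e^{-\Lambda(x)}$. This function is an average of CNF formulas, so in general it is no easier to approximate than the formula we started with. But if its total influence is $O(\log t/\log\log t)$, then Mansour's estimate for low-degree coefficients is sufficient. Orthogonality keeps the errors in the many summands from accumulating. The formula $f$ itself need not have small influence.

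**The effect of a perturbation.** Negating random literals acts on $\Lambda$ as diffusion on the cube. The influence that we need to bound is controlled by the rate at which $\mathbf E_x[e^{-\Lambda}]$ decreases under this diffusion. Since that quantity lies in $[0,1]$, it cannot decrease quickly for long. The dissipation identity behind this is a standard semigroup calculation. Our bound at a fixed rate was suggested by work on regularization under diffusion, such as [EL18], but uses no result from it.

## 2 Preliminaries

A *term* is a nonempty conjunction of literals on distinct variables, identified with its $\{0,1\}$-valued indicator. The *width* of a DNF or CNF formula is the largest length of a term or clause. We write $\mathbf E_x$ for expectation over a uniform input and $\mathbf E_T$ for expectation over the random terms. Also $\|g\|_2^2=\mathbf E_x[g^2]$.

### 2.1 Sparse Polynomials

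Write $g=\sum_S\hat g(S)\chi_S$, where $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$, and let $g^{\le d}$ be the part with $|S|\le d$. The norm $\|g\|_1=\sum_S|\hat g(S)|$ is submultiplicative, and every term has norm 1. Thus a $t$-term formula has $\|f\|_1\le1+2^t$. Our theorems are trivial for bounded $t$, and we assume that $t$ exceeds a large absolute constant.

**Fact 5** ([KM93]). *If $\|p\|_1\le M$, then deleting the coefficients of magnitude below $\epsilon/M$ leaves at most $M^2/\epsilon$ coefficients. The deleted part has squared 2-norm at most $\epsilon$.*

Conversely, if $s$ parities suffice to approximate $f$ to error $\epsilon$, then projection and Cauchy–Schwarz give $\mathsf N_\epsilon(f)\le\sqrt s$. So the two forms of the conjecture agree.

Let $x^{\oplus i}$ be $x$ with bit $i$ flipped. Put $L_ig(x)=\frac12(g(x)-g(x^{\oplus i}))$ and $L=\sum_iL_i$. The operator $L_i$ is the orthogonal projection onto the parities containing $i$. Hence $L\chi_S=|S|\chi_S$, and

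$$\|g-g^{\le d}\|_2^2\le\frac1d\sum_i\|L_ig\|_2^2.\tag{1}$$

**Fact 6** ([Bop97, Man95]; see [O'D14, Chapter 4]). *There is an absolute constant $C_0$ such that every $\{0,1\}$-valued DNF or CNF formula $g$ of width at most $w$, where $w\ge1$, satisfies:*

*(i) $\sum_i\|L_ig\|_2^2\le w/2$;*

*(ii) $\|g^{\le d}\|_1\le2(20w)^d$ for every integer $d\ge0$;*

*(iii) $\|g-g^{\le d}\|_2^2\le\delta$ whenever $0<\delta\le1/2$ and $d\ge C_0w\log(1/\delta)$.*

By the triangle inequality, (ii) also holds for averages of such formulas.

### 2.2 Random Terms

**Definition 7.** A *random term* $T_j$ has a fixed set $V_j$ of variables and an arbitrary distribution on its signs. Its *mean* is $\mu_j(x)=\mathbf E_T[T_j(x)]$. A family of independent random terms has *intensity* $\Lambda=\sum_j\mu_j$ and *energy*

$$K:=-\mathbf E_x[e^{-\Lambda}L\Lambda]=-\sum_i\mathbf E_x\big[L_i\Lambda\cdot L_i(e^{-\Lambda})\big].\tag{2}$$

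The mean $\mu_j$ depends only on the variables in $V_j$, and $\|\mu_j\|_1\le1$. The energy is nonnegative because $e^{-y}$ is decreasing.

## 3 Approximating DNFs using an orthogonal expansion

We approximate the complement of the formula. In the next lemma, the fixed formula $g$ will later account for the short terms.

**Lemma 8.** *Let $1\le\ell\le w$, and let $g$ be a fixed CNF formula of width at most $\ell$. Consider at most $t$ independent random terms $T_j$ of length at most $w$, with energy $K$ and with $\mu_j(x)\le\alpha$ for all $j$ and $x$. Put $h=g\prod_j(1-T_j)$. For all integers $r,d\ge1$ there is a polynomial $q$, depending on the terms, such that*

$$\|q\|_1\le2(t+1)^r2^{r(w+1)}(20w)^d$$

*for every outcome, and*

$$\mathbf E_T\|h-q\|_2^2\le2\alpha+2^{1-r}+\frac{2K+\ell}{d}.$$

*Proof.* For a set $J$ of indices, put

$$A_J=\prod_{j\in J}(\mu_j-T_j),\qquad\mu_J=\prod_{j\in J}\mu_j,\qquad U_J=\bigcup_{j\in J}V_j.$$

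Let $G=ge^{-\Lambda}$, and let $G_J$ be the part of the Fourier expansion of $G$ on the sets $S$ with $|S\setminus U_J|\le d$. Neither $G$ nor $G_J$ is random. For every assignment $z$ to $U_J$, the restrictions satisfy

$$G_J|_z=(G|_z)^{\le d}.\tag{3}$$

Define

$$\tilde h=G\prod_j(1+\mu_j-T_j)=\sum_JA_JG,\qquad q=\sum_{|J|\le r}A_JG_J.$$

*The norm of $q$.* For each $j$, draw a Poisson(1) number of independent copies of $T_j$. The probability that $x$ satisfies none of these terms is $e^{-\Lambda(x)}$. Thus $G$, and each restriction of it, is an average of CNF formulas of width at most $w$. Write $G_J=\sum_z\mathbf 1[x_{U_J}=z]\,G_J|_z$. Then (3) and Fact 6(ii) give $\|G_J\|_1\le2^{|U_J|}\cdot2(20w)^d$. There are at most $(t+1)^r$ sets $J$ of size at most $r$, and each has $|U_J|\le rw$ and $\|A_J\|_1\le2^r$. This proves the norm bound.

*The distance from $h$ to $\tilde h$.* Both functions vanish where $g=0$. At an input with $g=1$, independence gives

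$$\begin{aligned}
\mathbf E_T[h^2]&=\prod_j(1-\mu_j)\le e^{-\Lambda},\\
\mathbf E_T[\tilde h^2]&=e^{-2\Lambda}\prod_j\big(1+\mu_j(1-\mu_j)\big)\le e^{-\Lambda},\\
\mathbf E_T[h\tilde h]&=e^{-\Lambda}\prod_j(1-\mu_j^2)\ge e^{-\Lambda}(1-\alpha\Lambda).
\end{aligned}$$

Therefore, at every input,

$$\mathbf E_T[(h-\tilde h)^2]\le2\alpha\Lambda e^{-\Lambda}\le\alpha.\tag{4}$$

*The distance from $\tilde h$ to $q$.* For fixed $x$, the random variables $A_J(x)$ are orthogonal, and $\mathbf E_T[A_J(x)^2]\le\mu_J(x)$. Hence

$$\mathbf E_T\|\tilde h-q\|_2^2\le\sum_{|J|>r}\mathbf E_x[\mu_JG^2]+\sum_{|J|\le r}\mathbf E_x[\mu_J(G-G_J)^2].\tag{5}$$

The first sum is at most

$$2^{-r}\,\mathbf E_x\Big[e^{-2\Lambda}\prod_j(1+2\mu_j)\Big]\le2^{-r}.$$

For the second sum, note that $\mu_J$ is constant once $U_J$ is assigned. Applying (1) and (3) to each such assignment bounds this sum by

$$\frac1d\sum_J\sum_{i\notin U_J}\mathbf E_x[\mu_J(L_iG)^2]=\frac1d\sum_i\mathbf E_x\Big[(L_iG)^2\prod_{j:\,i\notin V_j}(1+\mu_j)\Big].\tag{6}$$

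Fix an edge $\{x,x^{\oplus i}\}$, and let $a\le b$ be the values of $\Lambda$ at its endpoints. Each $\mu_j$ in the product takes the same value at both endpoints, so the product is at most $e^a$. There are three cases.

- If $g=0$ at both endpoints, then $L_iG=0$.
- If $g=1$ at exactly one endpoint, then $(L_iG)^2e^a\le\frac14e^{-a}\le(L_ig)^2$.
- If $g=1$ at both endpoints, then

$$(L_iG)^2e^a=\tfrac14(e^{-a}-e^{-b})(1-e^{a-b})\le\tfrac14(e^{-a}-e^{-b})(b-a)=-L_i\Lambda\cdot L_i(e^{-\Lambda}).$$

In all cases the integrand in (6) is at most $(L_ig)^2-L_i\Lambda\cdot L_i(e^{-\Lambda})$. By (2) and Fact 6(i), the expression (6) is at most $(K+\ell/2)/d$. Now combine (4) and (5), using $\|h-q\|_2^2\le2\|h-\tilde h\|_2^2+2\|\tilde h-q\|_2^2$. ∎

To pass from expected error to high probability, we use the exponential Efron–Stein inequality.

**Proposition 9** ([BLM03]). *Let $Z$ be a function of independent random variables $X_1,\dots,X_s$. Let $Z^{(j)}$ be its value when $X_j$ is replaced by an independent copy. Suppose that always*

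$$\sum_j\mathbf E\big[(Z-Z^{(j)})_+^2\mid X_1,\dots,X_s\big]\le c.$$

*Then $\Pr[Z>\mathbf EZ+u]\le e^{-u^2/(4c)}$ for all $u>0$.*

Let $\Delta_M(h)=\min\{\|h-q\|_2:\|q\|_1\le M\}$. This is the distance to a convex set, so it is a convex, 1-Lipschitz function of $h$.

**Lemma 10.** *Let $h=g\prod_j(1-T_j)$, where $g$ is a fixed $\{0,1\}$-valued function and the $T_j$ are independent random terms of length at least $k$. If $0<\epsilon\le1$ and $\mathbf E_T[\Delta_M(h)^2]\le\epsilon/4$, then*

$$\Pr[\Delta_M(h)^2>\epsilon]\le2\exp(-\epsilon2^{k/2}/300).$$

*Proof.* Put $\kappa=2^{k/2}$ and $u=\sqrt\epsilon/6$. The claim is trivial if $\epsilon\kappa\le144$, so we may assume

$$u\ge u^2>4/\kappa\ge e^{-\kappa/2}.$$

Let $h_*=h\cdot\mathbf 1[\Lambda\le\kappa]$ and $Z=\Delta_M(h_*)$.

Fix the terms. A subgradient of $\Delta_M$ at $h_*$ is a function $\phi$ with $\|\phi\|_2\le1$ such that

$$Z-Z^{(j)}\le\mathbf E_x[\phi\,(h_*-h_*^{(j)})]$$

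whenever $T_j$ is resampled. Resampling one term changes $h_*$ on at most a $2^{1-k}$ fraction of inputs. By Cauchy–Schwarz,

$$(Z-Z^{(j)})_+^2\le2^{1-k}\,\mathbf E_x\big[\phi^2\,\mathbf 1[h_*\ne h_*^{(j)}]\big].$$

Now fix $x$, and sum over $j$ the probability that resampling $T_j$ changes $h_*(x)$. The sum is zero unless $g(x)=1$ and $\Lambda(x)\le\kappa$. In that case it equals $\Lambda(x)$ if $x$ satisfies no term, is at most 1 if $x$ satisfies exactly one term, and is zero otherwise. So it never exceeds $\kappa$. Proposition 9 applies with $c=2^{1-k}\kappa=2/\kappa$, and gives

$$\Pr[Z>\mathbf EZ+u]\le e^{-\epsilon\kappa/288}.$$

Since $\mathbf E_T[h(x)]\le e^{-\Lambda(x)}$, we have $\mathbf E_T\|h-h_*\|_2^2\le e^{-\kappa}$. Consequently

$$\mathbf EZ\le\sqrt\epsilon/2+u,\qquad\Pr[\|h-h_*\|_2>u]\le e^{-\kappa}/u^2\le e^{-\kappa/2}.$$

Outside the two exceptional events, $\Delta_M(h)\le Z+u\le\sqrt\epsilon/2+3u=\sqrt\epsilon$. ∎

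## 4 Mansour's Conjecture for Smoothed DNF Formulas

Throughout this section $\frac{\log\log t}{\log t}\le\epsilon\le\frac12$. Set

$$D=\frac{\epsilon\log t}{\log\log t}\ge1,\qquad\ell=\lceil10D\log(1/\epsilon)\rceil,\qquad w=\lceil2\log t\rceil.$$

For large $t$ we have $8\log\log t\le\ell\le w\le3\log t$. For the first inequality, use $\log(1/\epsilon)\ge0.8\log\log t$ when $\epsilon\le(\log t)^{-0.8}$, and $D\ge\log\log t$ otherwise.

Call a term *short* if its length is at most $\ell$, *long* if its length exceeds $w$, and *medium* otherwise. The next lemma reduces Theorems 1 and 2 to estimates for the medium terms.

**Lemma 11.** *Let $f$ be the OR of $t$ independent random terms. Suppose that the medium terms satisfy $\mu_j\le\epsilon/64$ everywhere, and let $K$ be their energy. With probability at least $1-t^{-\log t}$,*

$$\mathsf N_\epsilon(f)\le t^{O(\log(1/\epsilon)+K/D)}.$$

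*Proof.* Condition on the short terms, and let $g$ be the CNF formula stating that none of them holds. Apply Lemma 8 to $g$ and the medium terms, with

$$r=\lceil\log(64/\epsilon)\rceil,\qquad d=\lceil32(2K+\ell)/\epsilon\rceil.$$

It gives $\mathbf E_T\|h-q\|_2^2\le3\epsilon/32$ and $\|q\|_1\le M$, where

$$\log M=O(r\log t+d\log\log t)=O\big((\log(1/\epsilon)+K/D)\log t\big).$$

For every outcome, the long terms cover at most a $t2^{-w}\le1/t\le\epsilon/32$ fraction of inputs. Hence

$$\mathbf E_T[\Delta_M(1-f)^2]\le2(3\epsilon/32+\epsilon/32)=\epsilon/4.$$

Apply Lemma 10 to the medium and long terms together, with $k=\ell$. It shows that $\mathsf N_\epsilon(f)\le M+1$, except with probability at most $2\exp(-\epsilon(\log t)^4/300)\le t^{-\log t}$. ∎

### 4.1 A Few Flips per Term

**Lemma 12.** *Apply the $m$-flip perturbation to any family of terms of lengths $k_j\le w$. Then $\mu_j\le2^{-k_j}+2/m$ everywhere, and $K\le w/(2m)$.*

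*Proof.* Let $C$ be an original term, of length $k$ on the variables $V$, and let $\mu$ be the mean of its perturbation. Negating the literal on variable $i$ turns $C(x)$ into $C(x^{\oplus i})$. On functions of the variables in $V$, averaging this operation over $i\in V$ is the operator $W=I-\frac2kL$. Thus

$$\mu=\frac1{m+1}\sum_{s\ge0}\Big(\frac m{m+1}\Big)^sW^sC.$$

It follows that $(m+1)\mu=C+mW\mu$, that is,

$$\mu+\frac{2m}kL\mu=C.\tag{7}$$

Since $C\ge0$, equation (7) gives $-L\mu\le\frac w{2m}\mu$ pointwise. Summing over the terms,

$$K\le\frac w{2m}\mathbf E_x[\Lambda e^{-\Lambda}]\le\frac w{2m}.$$

Equation (7) also gives $|\hat\mu(S)|=2^{-k}/(1+2m|S|/k)$ for $S\subseteq V$. Using $1/s\le2/(s+1)$ for $s\ge1$, we obtain

$$\mu(x)\le2^{-k}+\frac km\,2^{-k}\sum_{s=1}^k\binom ks\frac1{s+1}\le2^{-k}+\frac km\cdot\frac2{k+1}\le2^{-k}+\frac2m.\qquad∎$$

*Proof of Theorem 1.* By Lemma 12, the medium terms satisfy

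$$\mu_j\le2^{-\ell}+2/m\le\epsilon^{10}+\epsilon/128\le\epsilon/64.$$

Their energy satisfies $K/D\le w/(2mD)=O(\log\log t/(\epsilon m))$. Apply Lemma 11. ∎

### 4.2 Independent Flips

**Lemma 13.** *Consider terms of lengths $k_j\le w$ with $\sum_j2^{-k_j}\le\lambda$, and let $K(\sigma)$ be the energy of their $\sigma$-smoothing.*

*(a) For $0<\sigma\le1/2$ and $0<\theta\le1$, we have $K(\sigma)\le\dfrac{w\theta}2+\dfrac{\ln(e+\lambda)}{\sigma\theta}$.*

*(b) $\displaystyle\int_0^{1/2}K(\sigma)\,d\sigma\le\frac12$.*

*Proof.* Let $Y_j(x)$ be the number of literals of the $j$th original term that $x$ violates. Then $\mu_j=\sigma^{Y_j}(1-\sigma)^{k_j-Y_j}$. Flipping the variable of a violated literal multiplies $\mu_j$ by $(1-\sigma)/\sigma$, and flipping that of a satisfied literal multiplies it by the reciprocal. Therefore

$$-L\mu_j=\frac{1-2\sigma}{2\sigma(1-\sigma)}(Y_j-\sigma k_j)\,\mu_j=\frac{1-2\sigma}2\,\frac{\partial\mu_j}{\partial\sigma}.\tag{8}$$

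(a) Put $b=\ln(e+\lambda)\ge1$ and $a=\sigma w\theta+b/\theta$. Every real $y$ satisfies $y\le a+e^{\theta(y-a)}/\theta$, and the right side is positive. Also $0\le\frac{1-2\sigma}{1-\sigma}\le1$ and $e^{-\Lambda}\le1$. So (2) and (8) give

$$2\sigma K(\sigma)\le a\,\mathbf E_x[\Lambda e^{-\Lambda}]+\frac{e^{-\theta a}}\theta\sum_j\mathbf E_x\big[\mu_je^{\theta(Y_j-\sigma k_j)}\big].$$

Since $e^\theta-1-\theta\le\theta^2$,

$$\mathbf E_x\big[\mu_je^{\theta(Y_j-\sigma k_j)}\big]=2^{-k_j}(1-\sigma+\sigma e^\theta)^{k_j}e^{-\theta\sigma k_j}\le2^{-k_j}e^{\sigma w\theta^2}.$$

Hence $2\sigma K(\sigma)\le a+\lambda e^{-b}/\theta\le\sigma w\theta+2b/\theta$.

(b) Let $\Psi(\sigma)=\mathbf E_x[e^{-\Lambda}]\in[0,1]$. By (2) and (8),

$$K(\sigma)=-\frac{1-2\sigma}2\,\Psi'(\sigma).$$

Since $K\ge0$, the function $\Psi$ is nonincreasing on $[0,1/2]$, and $K\le-\Psi'/2$ there. Integrating proves the claim. ∎

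*Proof of Theorem 2.* If $1/D\le\sigma\le1/2$, every medium term has

$$\mu_j\le(1-\sigma)^\ell\le e^{-\ell/D}\le\epsilon^{10}\le\epsilon/64.$$

By Lemma 11, such a rate is good provided that the medium terms have energy $K(\sigma)\le3D$.

For (a), take $\theta=\epsilon/\log\log t$, so that $D=\theta\log t$. The hypothesis reads $\sigma\ge\ln(e+\lambda)/(\theta D)$, which implies $\sigma\ge1/D$. Lemma 13(a) gives $K(\sigma)\le\frac32D+D$.

For (b), Lemma 13(b) shows that the rates with $K(\sigma)>3D$ have measure at most $1/(6D)$. Together with the rates below $1/D$, they have measure at most $2/D$. ∎

## 5 Mansour's Conjecture for Semirandom DNF Formulas

When all but a few signs in each term are uniform, we can use the exact expansion in place of its Poisson approximation. We can also use Fact 6(iii) in place of (1). These two changes remove the restriction on $\epsilon$.

**Lemma 14.** *Let $f$ be an $\ell$-semirandom formula with $t$ terms, where $\ell\ge1$, and let $0<\delta\le1/2$. Then $\mathbf E_T[\Delta_M(1-f)^2]\le2\delta$ for some $M\le\big(t\,(2\ell)^\ell\big)^{O(\log1/\delta)}$.*

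*Proof.* Write $T_j=C_jR_j$, where $C_j$ is the conjunction of the literals with fixed signs and $R_j$ is the conjunction of the rest. An empty conjunction equals 1. Let $\beta_j=2^{-|R_j|}$, where $|R_j|$ is the number of literals of $R_j$.

For every fixed $x$, the bits $R_j(x)$ are independent with means $\beta_j$. So for uniform $x$, the tuple $(x,R_1(x),\dots,R_t(x))$ has the law of $(x,y)$, where the $y_j$ are independent Bernoulli$(\beta_j)$ bits that are also independent of $x$. Define

$$H(x,y)=\prod_j(1-y_jC_j(x))=\sum_JB_J(y)H_J(x),$$

where

$$B_J=\prod_{j\in J}(\beta_j-y_j),\qquad H_J=\prod_{j\in J}C_j\prod_{j\notin J}(1-\beta_jC_j).$$

The $B_J$ are orthogonal, with second moments $v_J=\prod_{j\in J}\beta_j(1-\beta_j)$. Put $r=\lceil\log(1/\delta)\rceil$, $d=\lceil C_0\ell\log(1/\delta)\rceil$, and

$$q(x)=\sum_{|J|\le r}B_J(R_1(x),\dots,R_t(x))\,H_J^{\le d}(x).$$

Then

$$\mathbf E_T\|1-f-q\|_2^2=\sum_{|J|>r}v_J\|H_J\|_2^2+\sum_{|J|\le r}v_J\|H_J-H_J^{\le d}\|_2^2.\tag{9}$$

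For every $x$,

$$\sum_J2^{|J|}v_JH_J(x)^2=\prod_{j:\,C_j(x)=1}\big((1-\beta_j)^2+2\beta_j(1-\beta_j)\big)\le1.$$

So the first sum in (9) is at most $2^{-r}\le\delta$. The second sum, extended to all $J$, equals $\mathbf E_y\|H(\cdot,y)-H(\cdot,y)^{\le d}\|_2^2$. Each $H(\cdot,y)$ is a CNF formula of width at most $\ell$, so this is at most $\delta$ by Fact 6(iii).

Finally, each $H_J$ is an average of CNF formulas of width at most $\ell$, since $\prod_{j\in J}C_j$ is a CNF formula of width 1. Fact 6(ii) gives $\|q\|_1\le(t+1)^r2^r\cdot2(20\ell)^d$. ∎

*Proof of Theorem 3.* Condition on all signs in the terms of length at most $\ell$. The formula remains $\ell$-semirandom, and the terms that are still random have length greater than $\ell$. Note that $(2\ell)^\ell=t^{O(1)}$.

For $\epsilon=2^{-s}$ with $s=1,2,\dots$, apply Lemma 14 with $\delta=\epsilon^2/8$. It gives $\mathbf E_T[\Delta_M(1-f)^2]\le\epsilon^2/4$ with $M=t^{O(s)}$. By Markov's inequality and Lemma 10,

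$$\Pr[\mathsf N_\epsilon(f)>M+1]\le\min\{\epsilon,\ 2\exp(-\epsilon2^{\ell/2}/300)\}.$$

Use the second bound for $s\le\ell/4$ and the first for $s>\ell/4$. The sum over $s$ is $O(2^{-\ell/4})$. Any other $\epsilon$ can be rounded down to a power of 2. ∎

*Proof of Theorem 4.* Use the same construction. Now every $C_j$ equals 1, each $H_J$ is a constant in $[0,1]$, and $\sum_j\beta_j\le1$. For any $r\ge1$, the second sum in (9) vanishes and the first is at most $\sum_{s>r}1/s!\le1/r!$. Moreover $\|q\|_1\le(2t+2)^r$.

The least $r$ with $r!\ge4/\epsilon^2$ is $O(\log(1/\epsilon)/\log\log(1/\epsilon))$. For this $r$, Markov's inequality and Lemma 10 with $k=\log t$ give the two bounds on the failure probability. ∎

The exponent in Theorem 4 is optimal in its model. Take $t$ terms of length $\log t$ on disjoint variables, and fix $r\ge1$. Whatever the signs, each Fourier coefficient whose set meets exactly $r$ terms has magnitude at most $t^{-r}$. The squares of these coefficients sum to

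$$W_r=\binom tr(t-1)^rt^{-2r}(1-1/t)^{2(t-r)},$$

which tends to $e^{-2}/r!$ as $t\to\infty$. If $\|p-f\|_2^2\le W_r/4$, then $p$ has inner product at least $W_r/2$ with this part of $f$. Hence $\|p\|_1\ge t^rW_r/2$.

## 6 Discussion

**On the number of flips.** Reducing the order of magnitude of $m$ in Theorem 1 would have a worst-case consequence that, to our knowledge, is open.

**Proposition 15.** *Fix $0<\epsilon\le1/2$. Suppose that for some $m(t)=o(\log\log t)$, the $m(t)$-flip perturbation $f$ of every $t$-term formula satisfies $\mathsf N_\epsilon(f)\le t^{O(\log 1/\epsilon)}$ with probability at least $1/2$. Then every DNF formula $\varphi$ with $s$ terms of length $\log s$ satisfies $\mathsf N_{4\epsilon}(\varphi)\le s^{o(\log\log s)}$.*

*Proof.* Fix $\eta>0$, and put $k=\log s$, $v=\lceil\eta k\log k\rceil$ and $c=\lceil\ln(8/\epsilon)\rceil$. Replace each term of $\varphi$ by $c2^v$ copies, and extend each copy by $v$ new variables of its own. Let $f$ be the perturbation of this formula, which has $t=sc2^v$ terms. In any one term, the probability that some flip hits an original variable is at most $\gamma=m(t)k/(k+v)$, and $\gamma\to0$ as $s\to\infty$.

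If $\varphi(x)=1$, then $f=0$ with probability at most $e^{-c(1-\gamma)}$ over the perturbation and the new variables. If $\varphi=0$ and $f=1$, then some satisfied term was hit in an original variable. This has probability at most $t\gamma2^{-k-v}=c\gamma$. So $\mathbf E_T\|f-\varphi\|_2^2\le\epsilon/8+o(1)$.

By Markov's inequality, some outcome has both $\|f-\varphi\|_2^2\le\epsilon$ and $\mathsf N_\epsilon(f)\le t^{O(\log1/\epsilon)}$. Its approximator is within squared distance $4\epsilon$ of $\varphi$. Averaging over the new variables increases neither this distance nor the norm. Finally, $t=s^{O(\eta\log\log s)}$ for large $s$, and $\eta$ was arbitrary. ∎

**On the worst case.** Our perturbations make a small change to the formula, but they may make a large change to the function it computes. When $\lambda$ is very large, they can even make that function nearly constant. This does not happen for a balanced formula $F$ with $t$ terms of length $\log t$ in Theorem 2(a). There all terms are medium and $\mu_j\le1/2$. Averaging over the perturbation and the input, we get

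$$\Pr[f=0]\ge\mathbf E_x[e^{-2\Lambda}]\ge e^{-2},\qquad\Pr[f=1]\ge1-\Psi(\sigma)\ge1-\Psi(0)\ge(1-1/e)\Pr[F=1].$$

Our argument does not give the conjecture for unperturbed formulas. It needs both the energy bound and the orthogonality in (5), and we know no deterministic substitute for either. An intermediate problem is to extend Theorem 2 to all $\epsilon$ and all $\lambda$ at a fixed constant rate.

## References

[BLM03] S. Boucheron, G. Lugosi and P. Massart. Concentration inequalities using the entropy method. *Annals of Probability*, 31(3):1583–1614, 2003.

[Bop97] R. Boppana. The average sensitivity of bounded-depth circuits. *Information Processing Letters*, 63(5):257–261, 1997.

[EL18] R. Eldan and J. R. Lee. Regularization under diffusion and anticoncentration of the information content. *Duke Mathematical Journal*, 167(5):969–993, 2018.

[Fei07] U. Feige. Refuting smoothed 3CNF formulas. In *Proc. FOCS*, 2007.

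[Ghe27] A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248.

[GKK08] P. Gopalan, A. Kalai and A. Klivans. Agnostically learning decision trees. In *Proc. STOC*, 2008.

[GKM22] V. Guruswami, P. Kothari and P. Manohar. Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. In *Proc. STOC*, 2022.

[Hoe48] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325, 1948.

[KKL+20] E. Kelman, G. Kindler, N. Lifshitz, D. Minzer and M. Safra. Towards a proof of the Fourier–entropy conjecture? In *Proc. FOCS*, 2020.

[KLW10] A. Klivans, H. K. Lee and A. Wan. Mansour's conjecture is true for random DNF formulas. In *Proc. COLT*, 2010. Also ECCC Report TR10-023.

[KM93] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6):1331–1348, 1993.

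[KST09] A. Kalai, A. Samorodnitsky and S.-H. Teng. Learning and smoothed analysis. In *Proc. FOCS*, 2009.

[LMN93] N. Linial, Y. Mansour and N. Nisan. Constant depth circuits, Fourier transform, and learnability. *Journal of the ACM*, 40(3):607–620, 1993.

[LT21] V. Lecomte and L.-Y. Tan. Sharper bounds on the Fourier concentration of DNFs. In *Proc. FOCS*, 2021. arXiv:2109.04525.

[Man94] Y. Mansour. Learning Boolean functions via the Fourier transform. In *Theoretical Advances in Neural Computation and Learning*, pages 391–424. Kluwer, 1994.

[Man95] Y. Mansour. An $O(n^{\log\log n})$ learning algorithm for DNF under the uniform distribution. *Journal of Computer and System Sciences*, 50:543–550, 1995.

[O'D14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[ST04] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 51(3):385–463, 2004.
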